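# When Does Retraining Split a Strategic Population? A Sharp Timescale for Polarization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coupled gradient flow model of Conger, Hoffmann, Mazumdar and Ratliff, a population that games a retrained logistic classifier can have a polarized steady state. We ask whether the population ever splits into the two camps that this state predicts. Let $\alpha$ be the noise level of the population and $\tau$ the retraining time. For small $\alpha$, the answer changes at $\tau\asymp1/\alpha$. If $1\ll\tau\ll1/\alpha$, the population moves essentially as one herd, and crosses the threshold back and forth forever. If $\tau\ge C/\alpha$, every solution converges to the polarized state. The mixing time of the population is exponential in $1/\alpha$, and the general two-timescale theory asks for a separation at least that large. For this classifier, the separation actually needed is linear in $1/\alpha$.

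## 1 Introduction

People who are scored by a classifier adjust their attributes, and the classifier is then retrained on the adjusted data. Conger, Hoffmann, Mazumdar and Ratliff [1] describe this loop by a Fokker–Planck equation for the population, coupled to gradient descent for the algorithm. Their main example is a logistic classifier with a movable threshold. In their simulations a unimodal population breaks into two groups, at each of the retraining speeds they try.

This polarization lies outside their theorems, whose concavity hypothesis makes the steady state of the example log-concave. Without that hypothesis, an agent moves in a double well, and at low noise it needs an exponentially long time to change wells. All agents face the same threshold, so it is not clear why they should ever part ways. *Does the population split, and how does this depend on the speed of retraining?*

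**Contributions.** We answer this question for the classifier of [1]. Below the timescale $1/\alpha$, the threshold overshoots far enough to destroy the occupied well, and the whole population changes sides together. Above it, agents leak out gradually and the threshold turns back before the well is empty. We prove that this incomplete emptying damps every oscillation, and that all solutions then converge.

For the competitive flow, convergence without timescale separation is proved in [2] under displacement convexity and concavity. Without convexity, Lu [3] proves global convergence for two diffusive players when the timescale ratio exceeds a multiple of the inverse log-Sobolev constant. An and Lu [4] enlarge the admissible range under conditions relating the noise to the nonconvexity. Local stability is proved in [5, 6]. Mourrat and Pillaud-Vivien [7] construct oscillating solutions for a quartic game, with the timescale ratio fixed and the noise small. In our setting the inverse log-Sobolev constant is exponential in $1/\alpha$. We obtain global convergence at ratio $C/\alpha$, and oscillations all the way up to ratio $c/\alpha$.

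Related phenomena occur outside learning. In a model of cell differentiation, Pfeuty and Kaneko [8] observed numerically that enough noise turns a one-cluster oscillation into a two-cluster steady state. Herrmann, Niethammer and Velázquez [9, 10] study bistable populations whose mean is prescribed, and derive limit dynamics on finite time intervals. For a single particle driven through a fold at a prescribed speed, the critical balance between noise and speed is due to Berglund and Gentz [11]. It is the source of our scale $1/\alpha$. Here the population itself sets the speed, and the problem is to control this feedback for all time.

## 2 Problem Formulation

We use the competitive model of [1, Section 4.1]. Attributes $z$ and the threshold $x$ are real, there is no interaction kernel, and

$$G_c(\rho,x)=\int\log(1+e^{bz-x})\,d\rho+\int\log(1+e^{x-bz})\,d\bar\rho-\alpha KL(\rho|\tilde\rho)+\frac\beta2(x-x_0)^2 .$$

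Here $\bar\rho$ is a fixed non-strategic population with finite mean, $\tilde\rho$ is a Gaussian with precision $\tilde\lambda$, and $b,\alpha,\beta>0$. The population ascends $G_c$ in the Wasserstein metric, and the algorithm follows $\tau\dot x=-\partial_xG_c$.

Put $\kappa=\alpha\tilde\lambda/b^2$. After rescaling $z$ and $t$, and translating $z$ and $x$ together, we may take $b=1$ and $\tilde\rho=\mathcal N(-\frac1{2\kappa},\frac\alpha\kappa)$. The dynamics become

$$\partial_t\rho=\alpha\,\partial_z^2\rho-\partial_z\big(v(z,x)\rho\big),\qquad \tau\dot x=\int h(z-x)\,d\rho(z)-g(x),\tag{1}$$

where

$$h(y)=\tfrac12\tanh\tfrac y2,\qquad v(z,x)=h(z-x)-\kappa z,\qquad g(x)=\int h(x-z)\,d\bar\rho(z)+\beta(x-x_0).$$

Note that $\beta\le g'\le\beta+\frac14$. We fix the manipulation cost $\kappa$ and the function $g$, and let $\alpha\in(0,1]$ be small. We distinguish Case (i), *slow retraining*, where $\alpha\tau$ is large, from Case (ii), *moderate retraining*, where $\tau$ is large but $\alpha\tau$ is small.

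## 3 Results

### 3.1 Double-Well Structure

The drift is $v=-\partial_zU$, with $U(z,x)=\frac\kappa2z^2-\log\cosh\frac{z-x}2$. The best response to $x$ is the Gibbs measure $\pi_x\propto e^{-U(\cdot,x)/\alpha}$. It is log-concave when $\kappa\ge\frac14$, and the competitive theorems of [1] assume $\kappa>\frac14$.

**Assumption 1** (Cheap manipulation). $0<\kappa<\frac14$.

The zeros of $v$ form the curve $x=X(z):=z-2\operatorname{artanh}(2\kappa z)$. Its folds are at $\pm(z_c,x_c)$, where

$$z_c=\frac{\sqrt{1-4\kappa}}{2\kappa},\qquad x_c=X(z_c)>0 .$$

For $|x|<x_c$ there are two wells $z_\pm(x)$ and a barrier $z_0(x)$, with $z_-<-z_c<z_0<z_c<z_+$. The functions $z_\pm$ are decreasing and $z_0$ is increasing. We call $\{z\le-z_c\}$ and $\{z\ge z_c\}$ the *camps*, and $[-z_c,z_c]$ the *gap*.

**Assumption 2** (No stable consensus). $\gamma:=\min\{\kappa z_c-g(x_c),\ \kappa z_c+g(-x_c)\}>0$.

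This says that the threshold rises when everyone sits in the upper well, and falls when everyone sits in the lower well. Both assumptions are in force throughout. For $|x|\le x_c$, define

$$\Delta(x)=\kappa\big(z_+(x)-z_-(x)\big),\qquad p_*(x)=\frac{g(x)-\kappa z_-(x)}{\Delta(x)} .$$

Thus $p_*(x)$ is the mass in the upper well that keeps the threshold at rest. It lies in $(0,1)$, and it is strictly increasing because $p_*/(1-p_*)=(g-\kappa z_-)/(\kappa z_+-g)$. We write $p_0=p_*(0)$ and $p_\pm=p_*(\pm x_c)$.

**Remark** (Cauchy problem). System (1) describes the law of the solution of $dZ=v(Z,x)\,dt+\sqrt{2\alpha}\,dB$. The coefficients are smooth and globally Lipschitz. Each initial condition in $\mathcal P_2(\mathbb R)\times\mathbb R$ therefore has a unique global solution, with a smooth density for $t>0$. Every solution enters the invariant set $\mathcal A=\{\int z^2d\rho\le\kappa^{-2},\ |g(x)|\le1\}$; see Appendix A.

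**Proposition 1.** *System (1) has a unique steady state $(\rho_\infty,x_\infty)$, which does not depend on $\tau$. As $\alpha\to0$, we have $x_\infty\to0$ and $\rho_\infty\rightharpoonup(1-p_0)\delta_{z_-(0)}+p_0\delta_{z_+(0)}$.*

### 3.2 Analysis of Case (i): Slow Retraining

**Theorem 2.** *There are constants $\alpha_0,c,C>0$, depending only on $\kappa$ and $g$, such that the following hold for $\alpha\le\alpha_0$ and $\tau\ge C/\alpha$.*

*(a) Every solution of (1) converges to the steady state: $x(t)\to x_\infty$, $KL(\rho_t|\rho_\infty)\to0$ and $W_2(\rho_t,\rho_\infty)\to0$.*

*(b) If also $\tau\le e^{c/\alpha}$ and the solution starts in $\mathcal A$, then each camp has mass at least $c$ at all times $t\ge C\tau$.*

*Proof.* (Sketch) The gap is almost empty, so the population is described by the mass $p$ of the upper camp. When the threshold turns near the fold $x_c$, the system rescales to the Kermack–McKendrick epidemic equations. Their first integral shows that $p$ ends no further below $p_+$ than it started above $p_+$. At the other fold the same holds around $p_-$. Since $p_-<p_+$, large oscillations die out and the threshold leaves the folds for good. A two-multiplier energy estimate then gives $\int^\infty\dot x^2\,dt<\infty$. The full proof is in Appendix B. ∎

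### 3.3 Analysis of Case (ii): Moderate Retraining

As in [1], we start the population at its reference distribution.

**Theorem 3.** *Fix $x(0)\in(-x_c,x_c)$ and $\varepsilon>0$. There is $\delta>0$ such that the following hold whenever $1/\delta\le\tau\le\delta/\alpha$.*

*(a) The solution with $\rho_0=\tilde\rho$ satisfies*

$$\limsup_{t\to\infty}x(t)\ge x_c,\qquad\liminf_{t\to\infty}x(t)\le-x_c,\qquad\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{Var}(\rho_t)\,dt\le\varepsilon .$$

*(b) There is a periodic solution with the same three properties and period of order $\tau$.*

*Proof.* (Sketch) Near a fold, agents rescale to a Riccati equation with noise of size $\sqrt{\alpha\tau}$. When this is small, they all follow one distinguished solution. They leave together when it blows up, before the threshold can react. They then join any stragglers in the other well, so errors do not accumulate. The full proof is in Appendix C. ∎

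Let $\tau_c(\alpha)$ be the infimum of those $\tau_0$ such that all solutions converge for every $\tau\ge\tau_0$. Let $H(x)=U(z_0,x)-U(z_+,x)$ be the depth of the upper well.

**Corollary 4.** *For small $\alpha$, we have $c/\alpha\le\tau_c(\alpha)\le C/\alpha$. By contrast, with the threshold frozen at $x_\infty$, the spectral gap of the population is at most $e^{-(H(0)+o(1))/\alpha}$, where $H(0)>0$.*

Theorem 3 needs a lower bound on $\tau$. The next statement is an elementary analogue of the fast-player result of [3].

**Proposition 5.** *If $\tau<16\beta$, then every solution converges to the steady state.*

## 4 An Example

Take $\kappa=3/16$. Then $z_c=4/3$, $\kappa z_c=1/4$ and $x_c=4/3-\log3<0.24$. Let $\beta=0.05$ and $x_0=0$, and let $\bar\rho$ be any Gaussian with mean $1/2$. Since $h$ is odd and $\frac14$-Lipschitz, $|g(0)|\le1/8$. Hence $|g(\pm x_c)|\le1/8+0.3\,x_c<1/4$, and both assumptions hold.

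For small $\alpha$, this population settles into two camps when $\tau<0.8$. It herds forever when $1/\delta\le\tau\le\delta/\alpha$, and it settles into two camps again when $\tau\ge C/\alpha$. The steady state is the same in all three ranges.

## 5 Future Directions, Limitations, and Broader Impact

We determine the order of $\tau_c(\alpha)$, but not whether $\alpha\tau_c(\alpha)$ has a limit. Theorem 2(b) bounds the time needed to split, while Theorem 2(a) gives no rate for the final approach to equilibrium. The proofs use the order structure of a single attribute, and they do not cover an interaction kernel.

**Broader Impacts.** In this model, the retraining schedule alone can decide whether similar people are treated alike or end up in separate groups. An audit of the steady state would not detect this, because the steady state does not depend on the schedule.

## A General structure and preliminaries

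Constants $c,C>0$ may change from line to line and never depend on $\alpha$ or $\tau$. The symbol $\asymp$ means equality up to a factor in $[c,C]$. Primes on $U$ and on test functions denote $z$-derivatives. We write $\nu(\varphi)=\int\varphi\,d\nu$, and

$$\mathcal L_x=\alpha\partial_z^2+v(\cdot,x)\partial_z,\qquad p(t)=\rho_t((0,\infty)),\qquad m(t)=\rho_t([-z_c,z_c]).$$

### A.1 Structure of the dynamics

The reflection $(z,x,g)\mapsto(-z,-x,-g(-\,\cdot))$ preserves (1) and both assumptions, so every statement below has a mirror image. Since $v$ decreases in $x$, agents driven by the same noise are ordered: a higher starting point and a lower threshold path give a higher trajectory.

We have $\frac d{dt}\mathbb EZ^2\le\mathbb E|Z|-2\kappa\mathbb EZ^2+2\alpha$, which is at most $-2$ when $\mathbb EZ^2\ge\kappa^{-2}$. Together with $|h|<\frac12$, this shows that $\mathcal A$ is invariant and absorbing. On $\mathcal A$ we have $|\dot x|\le2/\tau$. Variation of constants gives

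$$|Z_t|\le e^{-\kappa t}|Z_0|+\tfrac1{2\kappa}+|O_t|,\qquad O_t\text{ Gaussian},\quad\mathbb EO_t^2\le\alpha/\kappa.\tag{2}$$

Since $h(z_c-x_c)=\kappa z_c$, Assumption 2 gives, for $r\ge0$,

$$\begin{aligned}\tau\dot x&\ge\gamma-\rho_t((-\infty,z_c-r))-Cr&&\text{if }x\le x_c+r,\\ \tau\dot x&\le-\gamma+\rho_t((-z_c,\infty))&&\text{if }x\ge-x_c.\end{aligned}\tag{3}$$

Let $D=\int(v-\alpha\partial_z\log\rho)^2d\rho$. The usual entropy computation gives $\frac d{dt}G_c=D-\tau\dot x^2$ for $t>0$. Also $G_c(\rho,x)\le G_d(x):=G_c(\pi_x,x)$, and $x(t)$ is bounded. So for $s>0$ there is a constant $K$, independent of $t$, with

$$\int_s^tD\le\tau\int_s^t\dot x^2+K.\tag{4}$$

### A.2 Geometry of the wells

For $|x|<x_c$ put

$$\omega(x)=\sqrt{x_c-|x|},\qquad N(x)=\omega(x)^3/\alpha,\qquad\Omega_-=(-\infty,z_0),\qquad\Omega_+=(z_0,\infty).$$

Fix $\bar z$ with $z_+(-x_c)<\bar z<\frac1{2\kappa}$. On $[-\bar z,\bar z]$ we have $v=h(z-x)-h(z-X(z))\asymp X(z)-x$ and $X'''\asymp-1$. Interpolation at the three zeros therefore gives

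$$v(z,x)\asymp(z-z_-)(z-z_0)(z_+-z),\qquad|z|\le\bar z.\tag{5}$$

The folds are nondegenerate, so for $0\le x<x_c$,

$$z_+-z_c\asymp z_c-z_0\asymp U''(z_+)\asymp|U''(z_0)|\asymp\omega,\qquad -z_c-z_-\asymp1,\qquad\Big|\frac{dz_0}{dx}\Big|\le\frac C\omega.\tag{6}$$

Each of the first four quantities, divided by $\omega$, has a positive limit as $x\to x_c$. Since $\partial_xU=h(z-x)$, we have $H'=-\kappa(z_+-z_0)$. Thus $H$ and $|H'|$ are decreasing, and

$$|H'|\asymp\omega,\qquad H\asymp\omega^3\qquad\text{on }[-x_c/2,x_c).\tag{7}$$

Beyond each well we have $U''\ge U''(z_\pm)$, because $h'(y)$ decreases in $|y|$. This and integration of (5) give

$$U-U(z_\pm)\ge cU''(z_\pm)(z-z_\pm)^2\ \text{ on }\Omega_\pm,\qquad U(z_0)-U\ge c\omega(z-z_0)^2\ \text{ on }[z_-,z_+].\tag{8}$$

**Lemma 6** (Relaxation within the camps). *For each $\varepsilon>0$ there are $T,\delta>0$ with the following property. Suppose that $\alpha,1/\tau\le\delta$, that the solution is in $\mathcal A$ at time $t-T$, that $\rho_{t-T}(\{|z|<z_c-\delta\})\le\delta$, and that $|x(t)|\le x_c$. Then*

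$$W_2\Big(\rho_t,\ (1-p(t-T))\,\delta_{z_-(x(t))}+p(t-T)\,\delta_{z_+(x(t))}\Big)\le\varepsilon.$$

*Proof.* Fix a large $K$. By compactness, for all large $T$ and all $|x|\le x_c$, the time-$T$ flow of $\dot z=v(z,x)$ maps $\{z_c\le\pm z\le K\}$ to within $1/K$ of $z_\pm(x)$. Fix such a $T$. By Gronwall's inequality and the moment bound, $Z_t$ lies within $2/K$ of the well selected by the sign of $Z_{t-T}$, outside an event of probability at most $(\kappa K)^{-2}+o(1)$ as $\delta\to0$. By (2), that event contributes at most $C(K^{-2}+e^{-2\kappa T})+o(1)$ to $W_2^2$. ∎

### A.3 Steady states

*Proof of Proposition 1.* A steady state has $D=0$, so $\rho=\pi_x$. Writing $h$ for $h(\cdot-x)$,

$$G_d'=g-\pi_x(h),\qquad G_d''=g'+\pi_x(h')+\alpha^{-1}\operatorname{Var}_{\pi_x}(h)\ge\beta .$$

This gives existence and uniqueness.

For fixed $x\in(0,x_c)$ we have $U(-z,x)<U(z,x)$ when $z>0$, so $\pi_x$ concentrates at $z_-(x)$ as $\alpha\to0$. Hence $G_d'(x)\to g(x)-\kappa z_-(x)>0$. With the mirror statement, this gives $x_\infty\to0$. So $\rho_\infty$ concentrates on $\{z_\pm(0)\}$, and the equation $G_d'(x_\infty)=0$ identifies the weights. ∎

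**Lemma 7.** *If $\int^\infty\dot x^2\,dt<\infty$, then the solution converges as in Theorem 2(a).*

*Proof.* We use two classical facts [12]. If $V$ is a bounded perturbation of a uniformly convex function, then $e^{-V}$ satisfies a log-Sobolev inequality whose constant depends only on the convexity constant and the size of the perturbation. A log-Sobolev inequality implies Talagrand's inequality, which bounds $W_2^2$ by a multiple of $KL$. For fixed $\alpha$, these apply to $\pi_x$ uniformly for bounded $x$.

Thus $F=\alpha KL(\rho_t|\pi_{x(t)})$ satisfies

$$\dot F=-D+\dot x\,\big(\rho_t(h)-\pi_x(h)\big)\le-\lambda F+|\dot x|$$

for some $\lambda>0$. Since $\dot x\in L^2$, we get $F\to0$. Then $\tau\dot x+G_d'(x)\to0$, and strong convexity gives $x\to x_\infty$. Finally $|\log(\pi_x/\pi_{x_\infty})|\le|x-x_\infty|/\alpha$, so $KL(\rho_t|\rho_\infty)\to0$. ∎

## B Proof of Theorem 2

We first reduce the population to two states, uniformly up to the folds (B.1 and B.2). We then show that the threshold eventually stays away from the folds (B.3), and that this implies convergence (B.4).

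### B.1 The gap is almost empty

**Lemma 8.** *Let $Z$ be driven by any $C^1$ threshold path with $|\dot x|\le\alpha/2$. If $|x(t)|<x_c$ and $t\ge\omega(x(t))^2/\alpha$, then $m(t)\le Ce^{-cN(x(t))}$.*

*Proof.* Write $\omega,N$ for the values at $x(t)$. We may assume that $N$ is large. For $s\in[t-N/\omega,t]$ we have $|x(s)-x(t)|\le\omega^2/2$, so $\omega(x(s))\asymp\omega$. Put $r=(z-z_0(x(s)))/\omega$ and $d=(|z|-z_c)/\omega$. By (5) and (6), $|\partial_sr|\le C\omega/N$, and there are $c_1,c_2>0$ with

$$rv\ge c_1\omega^2r^2(1+|r|)\ \text{ if }d\le c_1,\qquad\operatorname{sgn}(z)v\ge2c_2\omega^2\ \text{ if }0\le d\le c_1 .$$

Comparison with $v(\cdot,\pm x_c)$ also gives $\operatorname{sgn}(z)v\ge-C\omega^2d^2$ for all $d\ge0$. Define

$$S=r^2+\frac{12}{c_1N},\qquad\Theta_1=1+S^{-1/2},\qquad\Theta_2=Ne^{-c_2Nd},\qquad\Theta=\min(\Theta_1,\Theta_2).$$

For large $N$ we have $1\le\Theta_1<N$. So $\Theta=\Theta_1$ for $d\le0$, and $\Theta=\Theta_2$ for $d\ge c_1$.

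For $d\le c_1$,

$$(\partial_s+\mathcal L)\Theta_1\le\omega S^{-3/2}\Big[-c_1r^2(1+|r|)-\frac1N+\frac{3r^2}{NS}+\frac{C|r|}N\Big].$$

The last two terms sum to at most $c_1r^2/2+C/N^2$. The bracket is therefore at most $-c(S+S^{3/2})$, and $(\partial_s+\mathcal L)\Theta_1\le-c\omega\Theta_1$.

For $d\ge0$ we have $\mathcal L\Theta_2=c_2N\omega\,\big(c_2-\operatorname{sgn}(z)v/\omega^2\big)\Theta_2$. This is at most $-c\omega\Theta_2$ when $d\le c_1$. When $d\ge c_1$,

$$\mathcal L\Theta_2+c\omega\Theta_2\le C\omega N^2(1+d^2)e^{-c_2Nd}\le C\omega e^{-cN}.$$

In the Itô–Tanaka formula for a minimum, the local time term is nonpositive. Hence $\frac d{ds}\mathbb E\Theta\le-c\omega\mathbb E\Theta+C\omega e^{-cN}$. Integrating over the window of length $N/\omega$ gives $m(t)\le\mathbb E\Theta\le(N+C)e^{-cN}$. ∎

### B.2 Exchange of mass between the camps

We use a test function that solves a Poisson equation, a standard device in metastability; see [13]. Fix a threshold $a$ with $|a|<x_c$. Let $\mathcal Z_\pm=\int_{\Omega_\pm}e^{-U/\alpha}$, and let $\pi^\pm$ be $\pi_a$ conditioned on $\Omega_\pm$. Put $\chi(z)=\pi^-((-\infty,z])$ on $\Omega_-$ and $\chi(z)=\pi^+([z,\infty))$ on $\Omega_+$. Define $\psi_a$ by

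$$\psi_a'=\frac{\chi e^{U/\alpha}}M,\qquad M=\int\chi^2e^{U/\alpha}dz,\qquad\pi^-(\psi_a)=0 .$$

Then $\psi_a$ is increasing. Since $\chi'=\pi^--\pi^+$, integration by parts gives $\pi^+(\psi_a)=1$, and

$$\mathcal L_a\psi_a=k_-\mathbf 1_{\Omega_-}-k_+\mathbf 1_{\Omega_+},\qquad k_\pm(a)=\frac\alpha{M\mathcal Z_\pm},\qquad k_-(a)=k_+(-a).\tag{9}$$

**Lemma 9.** *Uniformly in $|a|<x_c$, as $N=N(a)\to\infty$,*

$$k_+(a)=\frac{1+o(1)}{2\pi}\sqrt{U''(z_+)|U''(z_0)|}\;e^{-H(a)/\alpha},\qquad|\psi_a(z)-\mathbf 1_{z>0}|\le C\,\mathbf 1_{|z|\le z_c}+C(1+|z|)e^{-cN}.$$

*For $a$ in a fixed compact subset of $(-x_c,x_c)$, we also have $\psi_a'\le Ce^{-c/\alpha}$ outside the gap.*

*Proof.* At distance $O(\sqrt{\alpha/\omega})$ from a critical point, the cubic Taylor remainder of $U/\alpha$ is $O(N^{-1/2})$. With the domination (8), Laplace's method gives

$$\mathcal Z_\pm\sim\sqrt{2\pi\alpha/U''(z_\pm)}\,e^{-U(z_\pm)/\alpha},\qquad\pi^\pm([-z_c,z_c])\le Ce^{-cN}.$$

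Beyond the well $z_\pm$, convexity of $U$ gives $\chi e^{U/\alpha}\le e^{U(z_\pm)/\alpha}$. That region therefore contributes at most $C\sqrt{\alpha/\omega}\,e^{U(z_\pm)/\alpha}$ to $M$. Laplace's method on $[z_-,z_+]$ now gives $M\sim\sqrt{2\pi\alpha/|U''(z_0)|}\,e^{U(z_0)/\alpha}$. This proves the formula for $k_+$. It also shows that $\psi_a$ varies by at most $C$ on the gap.

For the remaining claims, take $a\ge0$ by symmetry. For $\pm z\ge z_c$ we have $\psi_a'\le e^{U(\pm z_c)/\alpha}/M$. This is at most $Ce^{-c/\alpha}$ on the left, and at most $C\omega^{-1}e^{-cN}$ on the right. For $z\ge z_++\omega$, convexity also gives

$$\psi_a'\le\frac{k_+}{|v|}\le\frac{C\omega e^{-cN}}{\min\{1,(z-z_+)^2\}} .$$

Integrating these bounds yields $|\psi_a(z)-\psi_a(\pm z_c)|\le C(1+|z|)e^{-cN}$ for $\pm z\ge z_c$. The two normalizations then give $\psi_a(-z_c)=O(e^{-cN})$ and $\psi_a(z_c)=1+O(e^{-cN})$. ∎

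If $x\le a$, then $\mathcal L_x\psi_a\ge\mathcal L_a\psi_a$, and the inequality is reversed if $x\ge a$. Consider a solution in $\mathcal A$, let $N(a)$ be large, and put $\mathcal E=C\big(e^{-cN(a)}+m(s)+m(t)\big)$. Itô's formula and Lemma 9 give

$$p(t)-p(s)\ge\int_s^t\big[k_-(a)(1-p-m)-k_+(a)(p+m)\big]-\mathcal E\qquad\text{if }x\le a\text{ on }[s,t],\tag{10}$$

$$p(t)-p(s)\le\int_s^t\big[k_-(a)(1-p+m)-k_+(a)(p-m)\big]+\mathcal E\qquad\text{if }x\ge a\text{ on }[s,t].\tag{11}$$

**Lemma 10** (Confinement). *Let $x_c/2\le a<x_c$, with $N(a)$ large. Every solution starting in $\mathcal A$ satisfies $|x(t)|\le a+C/(\tau k_+(a))$ for $t\ge C\tau+C/k_+(a)$.*

*Proof.* Let $T=(1+L)/k_+(a)$, where $2e^{-L}=\gamma/4$. Suppose that $x\ge a$ on $[t-T,t]$. Let $Y$ start from $Z_{t-T}$, with the same noise and with the threshold frozen at $a$. Then $Z\le Y$.

By Lemma 9, $1/k_+\ge\omega^2/\alpha$ and $k_-/k_+\le Ce^{-cN}$. So Lemma 8 applies to $Y$ once a time $1/k_+$ has elapsed. From then on, $P=\mathbb E\psi_a(Y)$ is within $Ce^{-cN}$ of both $\mathbb P(Y>z_0)$ and $\mathbb P(Y>-z_c)$. By (9), $\dot P\le-k_+(P-Ce^{-cN})$. Hence

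$$\mathbb P(Z_t>-z_c)\le2e^{-L}+Ce^{-cN}\le\gamma/2,$$

and (3) gives $\tau\dot x(t)\le-\gamma/2$.

This argument applies whenever $t\ge T$ and $x(t)\ge a+2T/\tau$. The upper bound on $x$ follows, and reflection gives the lower bound. ∎

### B.3 Damping of large oscillations

In this subsection we consider a sequence of parameters with

$$\alpha\to0,\qquad\alpha\tau\to\infty,\qquad\alpha\log\tau\to0,\tag{12}$$

and corresponding solutions starting in $\mathcal A$. The notation $o(1)$ refers to this sequence and is uniform in time.

Define the turning location $R$ and its width $\ell$ by

$$H(R)=\alpha\log(\alpha\tau),\qquad\ell=\alpha/|H'(R)| .$$

By (7), $R\to x_c$, $N(R)\to\infty$ and $\ell/\omega(R)^2\to0$. By Lemma 9 and the limits noted after (6), there is a constant $c_*>0$ such that, locally uniformly in $\xi$,

$$\tau\ell\,k_+(R+\ell\xi)\to c_*e^\xi,\qquad\tau\ell\,k_-(R+\ell\xi)\to0.\tag{13}$$

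Apply Lemma 10 with $a=R$, then Lemma 8, then Lemma 6, and recall that $h(z_\pm-x)=\kappa z_\pm$. We obtain a constant $C_1$ such that, for $t\ge C_1\tau$,

$$|x|\le R+C\ell,\qquad m\le Ce^{-cN(x)}=o(1),\qquad\tau\dot x=\Delta(x)\big(p-p_*(x)\big)+o(1).\tag{14}$$

Call a time *late* if it is at least $(C_1+1)\tau$.

Suppose that $p\le A+o(1)$ at all times, for a constant $A\le1$. Put

$$\Psi(p)=\int_{p_+}^p\frac{r-p_+}r\,dr,$$

and define $A^\dagger\in(0,p_+]$ by $\Psi(A^\dagger)=\Psi(\max\{A,p_+\})$. Since $\Psi(p_+-u)\ge\Psi(p_++u)$ for $0\le u<p_+$,

$$A^\dagger\ge\min\{p_+,\ 2p_+-A\}.\tag{15}$$

**Lemma 11** (A turn leaves the well occupied). *For each fixed $L$, we have $p(t)\ge A^\dagger-o(1)$ at all late times with $x(t)\ge R-L\ell$.*

*Proof.* Take any sequence $t_n$ of such times, and set

$$\xi_n(s)=\frac{x(t_n+\tau\ell s)-R}\ell,\qquad p_n(s)=p(t_n+\tau\ell s).$$

The estimates (14) hold for $s\ge-1/\ell$, and $1/\ell\to\infty$. The functions $\xi_n$ are $2$-Lipschitz, with $\xi_n\le C$ and $\xi_n(0)\ge-L$.

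On each bounded interval of $s$, apply (10) with $a=\max x$ and (11) with $a=\min x$, and use (13). This shows that the $p_n$ are asymptotically equicontinuous, and it identifies their limit equation. A subsequence therefore converges locally uniformly to a solution, defined on all of $\mathbb R$, of

$$\xi'=\Delta(x_c)(p-p_+),\qquad p'=-c_*e^\xi p,\qquad\text{with }\xi\le C,\quad0\le p\le A .$$

These are the epidemic equations of [14], with $p$ the susceptible mass and $c_*e^\xi$ the infected mass. Differentiation shows that $\Delta(x_c)\Psi(p)+c_*e^\xi$ is constant.

The function $p$ is nonincreasing. We must have $p(-\infty)\ge p_+$, since otherwise $\xi\to+\infty$ as $s\to-\infty$. So $p>0$, and the second equation gives $\int_{-\infty}^0e^\xi<\infty$. As $\xi$ is Lipschitz, $e^\xi\to0$ at $-\infty$. The first integral now yields $\Psi(p(0))\le\Psi(p(-\infty))\le\Psi(A)$. Thus $p(0)\ge A^\dagger$. ∎

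**Lemma 12** (No loss between turns). *Fix $q<\min\{p_0,A^\dagger\}$. On any late interval $[s,t]$ where $p\le q$, we have $p(t)\ge p(s)-o(1)$. No such interval is infinite. If $q<p_-$, its length is at most $C\tau/(p_--q)$.*

*Proof.* Choose $\eta\in(0,x_c/2)$ with $p_*(-\eta)>q$. By (14), there is a fixed $\epsilon>0$ such that, on $[s,t]$, we have $\tau\dot x\le-\epsilon$ whenever $x\ge-\eta$. Fix $L>0$. By Lemma 11, $x<R-L\ell$ on $[s,t]$. So the interval has a first part, where $x$ decreases within $[-\eta,R-L\ell]$, and a second part, where $x\le-\eta$. Either part may be empty.

For the first part, cut $[-\eta,R-L\ell]$ at the points $a_0=R-L\ell>a_1>\cdots$ defined by $H(a_j)=H(a_0)+j\alpha$. Then $H(a_j)/\alpha\ge\log(\alpha\tau)+L+j$. By (7), the time spent in the cell with right endpoint $a_j$ is at most $C\alpha\tau/(\epsilon\,\omega(a_j))$. Also $k_+(a_j)\le C\omega(a_j)e^{-H(a_j)/\alpha}$. Apply (10) with $a=a_j$ in each cell, and bound $\mathcal E$ using (7) and (14). The total decrease of $p$ is at most

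$$\sum_{j\ge0}\Big(\frac{C\alpha\tau}\epsilon e^{-H(a_j)/\alpha}+Ce^{-cH(a_j)/\alpha}\Big)\le\frac C\epsilon e^{-L}+o(1).$$

For the second part, apply (10) with $a=-\eta$. Here $k_+(a)/k_-(a)\to0$, so the integrand is at least $ck_-(a)>0$. This part therefore has finite length, and $p$ decreases on it by at most $o(1)$.

Since $L$ is arbitrary, the first two claims follow. If $q<p_-$, then (14) gives $\tau\dot x\le-c(p_--q)$ throughout the interval, which proves the third. ∎

**Proposition 13.** *Assume (12).*

*(a) Far enough along the sequence, each camp has mass at least $c$ for all $t\ge C\tau$. The constants do not depend on the sequence.*

*(b) Along a subsequence, each solution satisfies $|x(t)|\le x_c/2$ for all large $t$.*

*Proof.* (a) Take $A=1$ and $q=\frac12\min\{p_-,A^\dagger\}$. By Lemma 12, $p$ exceeds $q$ at some late time before $C\tau$, and stays above $q-o(1)$ afterwards. Reflection gives a lower bound on $1-p$, and $m=o(1)$.

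(b) Pass to a subsequence along which $\limsup_{t\to\infty}p$ tends to a number $\overline p$ and $\liminf_{t\to\infty}p$ tends to a number $\underline p$. Shift the time origin of each solution so that $\underline p-o(1)\le p\le\overline p+o(1)$ at all times. Lemma 12 with $A=\overline p$, inequality (15), and their mirror images give

$$\underline p\ge\min\{p_0,\ 2p_+-\overline p\},\qquad\overline p\le\max\{p_0,\ 2p_--\underline p\}.$$

If $\underline p<p_0$, the first inequality gives $\underline p+\overline p\ge2p_+$, and hence $\overline p>p_0$. If $\overline p>p_0$, the second gives $\underline p+\overline p\le2p_-$, and hence $\underline p<p_0$. Either case forces $p_+\le p_-$, which is false.

So $\underline p=\overline p=p_0$. By (14), $\tau\dot x=\Delta(x)(p_0-p_*(x))+o(1)$. The claim follows because $p_*$ is strictly increasing. ∎

### B.4 Convergence away from the folds

Fix $x_1<x_c$. In this subsection $|x|\le x_1$, and constants may depend on $x_1$. We now need error terms that vanish at equilibrium, so we measure them by $d=\sqrt{D/\alpha}$. Write $\hat p=\rho(\Omega_+)$, where $\Omega_\pm$ and $\pi^\pm$ refer to the current threshold.

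**Lemma 14.** *If $|\varphi(z)|\le1+|z|$, then $|\rho(\varphi)-\hat p\,\pi^+(\varphi)-(1-\hat p)\,\pi^-(\varphi)|\le Cd$.*

*Proof.* As in Stein's method, define on $\Omega_\pm$

$$u(z)=\frac1\alpha\int_{z_0}^z\big(\varphi(y)-\pi^\pm(\varphi)\big)e^{-(U(y)-U(z))/\alpha}dy .$$

Then $u$ is continuous, and $\alpha u'+vu=\varphi-\pi^\pm(\varphi)$ on $\Omega_\pm$.

For $z_0\le y\le z\le z_+$, (5) gives $U(y)-U(z)\ge c(y-z)^2$. For $z\ge z_+$, replace $\int_{z_0}^z$ by $-\int_z^\infty$, and use $U(y)-U(z)\ge c(y-z)^2+c(z-z_+)(y-z)$. In both cases $|u|\le C\alpha^{-1/2}$, and the same holds on $\Omega_-$. The quantity to be estimated equals

$$\Big|\int(\alpha u'+vu)\,d\rho\Big|=\Big|\int u\,(v-\alpha\partial_z\log\rho)\,d\rho\Big|\le\|u\|_\infty\sqrt D .\qquad∎$$

**Proposition 15.** *If $\alpha$ is small and $\alpha\tau$ is large, depending on $x_1$, then every solution with $|x(t)|\le x_1$ for all large $t$ converges to the steady state.*

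*Proof.* We work after a time $t_0>0$ beyond which the solution is in $\mathcal A$, $|x|\le x_1$, and Lemma 8 applies. We write $\varepsilon$ for quantities of the form $Ce^{-c/\alpha}$.

*Step 1: the threshold equation.* Let $\phi_\pm(x)=\pi^\pm(h(\cdot-x))$, and put

$$\Delta_\alpha=\phi_+-\phi_-,\qquad p_\alpha=(g-\phi_-)/\Delta_\alpha .$$

As $\alpha\to0$, these converge uniformly to $\Delta$ and $p_*$. Differentiating in $x$,

$$\phi_\pm'=-\pi^\pm(h')-\alpha^{-1}\operatorname{Var}_{\pi^\pm}(h)+O(\varepsilon),$$

where the last term comes from the moving endpoint $z_0$. The variance is $O(\alpha)$ by (8). Hence $\Delta_\alpha p_\alpha'=g'-p_\alpha\phi_+'-(1-p_\alpha)\phi_-'$ lies in $[\beta/2,C]$.

Put $w=\rho_t(\psi_{x(t)})-p_\alpha(x(t))$, which is bounded. Lemma 14, applied to $\psi_x$ and to $h(\cdot-x)$, gives

$$\hat p-p_\alpha=w+O(d),\qquad\tau\dot x=\Delta_\alpha(x)\,w+O(d).\tag{16}$$

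*Step 2: dependence of $\psi_x$ on $x$.* We have $|\partial_xU|\le\frac12$, and the densities $\pi^\pm(z_0)$ are $O(\varepsilon)$. So the logarithmic $x$-derivatives of $\mathcal Z_\pm$, $\chi$, $M$, $k_\pm$ and $\psi_x'$ are all $O(1/\alpha)$. By Lemma 9, $\partial_x\psi_x$ varies by at most $C/\alpha$ on the gap. In each camp it differs from its value at $\pm z_c$ by at most $\varepsilon(1+|z|)$.

Differentiating $\int_{z_0}^\infty(\psi_x-1)e^{-U/\alpha}dz=0$ in $x$ gives

$$|\pi^+(\partial_x\psi_x)|\le C\alpha^{-1}\pi^+(|\psi_x-1|)+C\pi^+(z_0)\le\varepsilon .$$

Thus $|\partial_x\psi_x(z_c)|\le\varepsilon$, and the same holds at $-z_c$. By Lemma 8, $|\rho_t(\partial_x\psi_x)|\le Cm/\alpha+\varepsilon=O(\varepsilon)$.

*Step 3: the mass equation.* Put

$$k=k_++k_-,\qquad f(x)=k_+p_\alpha-k_-(1-p_\alpha),\qquad\lambda(t)=p_\alpha'(x)-\rho_t(\partial_x\psi_x).$$

By (9), (16) and Steps 1 and 2,

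$$\dot w=-f(x)-kw-\lambda\dot x+O(kd),\qquad c\le\lambda\le C,\qquad k+|f'|\le\varepsilon.\tag{17}$$

*Step 4: two multipliers.* Let $\|\cdot\|$ be the norm of $L^2(t_0,t)$. Let $K$ denote constants that may depend on $\alpha$, $\tau$ and the solution, but not on $t$. Put

$$S=\tau\|\dot x\|^2+\|\sqrt k\,w\|^2 .$$

By (4), $\|d\|^2\le S/\alpha+K$.

Multiply (17) by $w$ and integrate. In the terms $fw$ and $\lambda\dot xw$, substitute $w=\tau\dot x/\Delta_\alpha+O(d)$. The expression $\tau f(x)\dot x/\Delta_\alpha(x)$ is the time derivative of a bounded function of $x$. Therefore

$$S\le C\big(\|f\|+\|\dot x\|+\|kw\|\big)\|d\|+K.\tag{18}$$

Next multiply (17) by $f(x)$, and integrate $f\dot w$ by parts. Young's inequality gives

$$\|f\|^2\le C\Big(\varepsilon\int_{t_0}^t|\dot xw|+\|kw\|^2+\|\dot x\|^2+\varepsilon^2\|d\|^2\Big)+K .$$

By (16) and $\alpha\tau\ge1$, we have $\int|\dot xw|\le C(S+\|\dot x\|\|d\|)\le CS+K$. Also $\|kw\|^2\le\varepsilon S$ and $\|\dot x\|^2\le S/\tau$. Hence

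$$\|f\|^2+\|\dot x\|^2+\|kw\|^2\le C(\varepsilon+1/\tau)S+K .$$

Inserting this into (18),

$$S\le C\Big(\frac\varepsilon\alpha+\frac1{\alpha\tau}\Big)^{1/2}S+K\big(1+\sqrt S\big).$$

For small $\alpha$ and large $\alpha\tau$, the coefficient of $S$ on the right is at most $\frac12$. So $S$ stays bounded as $t\to\infty$, and Lemma 7 applies. ∎

*Proof of Theorem 2.* Suppose that (a) fails. Then there are non-convergent solutions along a sequence with $\alpha\to0$ and $\alpha\tau\to\infty$. We may assume that they start in $\mathcal A$. After passing to a subsequence, either (12) holds, or $\alpha\log\tau\ge\eta$ for some $\eta>0$.

In the first case, apply Proposition 13(b). In the second, fix $a\in[x_c/2,x_c)$ with $H(a)<\eta$. Then $\tau k_+(a)\to\infty$, and we apply Lemma 10. In both cases we obtain a fixed $x_1<x_c$ such that, along a subsequence, each solution eventually satisfies $|x|\le x_1$. These solutions converge by Proposition 15, a contradiction.

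For (b), take the mass and time constants from Proposition 13(a). If their conclusion failed with $\alpha$, $1/(\alpha\tau)$ and $\alpha\log\tau$ arbitrarily small, we would have a sequence satisfying (12) that contradicts that proposition. ∎

## C Proof of Theorem 3

**Proposition 16** (Half of a cycle). *Consider a sequence with $\tau\to\infty$ and $\alpha\tau\to0$, and solutions starting in $\mathcal A$ with a fixed $x(0)\in(-x_c,x_c)$ and $\rho_0([z_c,\infty))\ge1-\gamma/4$. Along a subsequence there are times $c\tau\le t_1<t_2<t_3\le C\tau$, with $t_2-t_1=o(\tau)$, such that:*

*(a) $x(t_1)=x_c$, and on $[0,t_1]$ we have $\tau\dot x\ge\gamma/2$ and $\rho_t([z_c-o(1),\infty))\ge\rho_0([z_c,\infty))-o(1)$;*

*(b) $x(t_3)=0$, and on $[t_2,t_3]$ we have $\tau\dot x\le-\gamma/2$ and $\rho_t((-\infty,-z_c])=1-o(1)$.*

*Proof.* Let $Y$ start from $\max(Z_0,z_c)$, with the same noise and threshold path as $Z$. Then $Z\le Y$, with equality on $\{Z_0\ge z_c\}$.

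Let $t_1$ be the first time at which $x=x_c$ or $\tau\dot x=\gamma/2$. By (3), $\tau\dot x(0)\ge3\gamma/4$. So $t_1$ is a deterministic time in $(0,C\tau]$. Use the fold scaling of [11]:

$$t=t_1+\tau^{1/3}s,\qquad Y_t=z_c+\tau^{-1/3}u(s),\qquad x(t)=x_c+\tau^{-2/3}\xi(s).$$

Then $\xi'=\tau\dot x$ and $du=\tau^{2/3}v\,ds+\sqrt{2\alpha\tau}\,d\tilde B$, where $\tilde B$ is a two-sided Brownian motion.

*Step 1: almost nobody leaves early.* For $s\le0$ we have $\xi\le-\gamma|s|/2$. So in the strip $-\eta\le u\le0$, the drift is at least $c|s|-C\eta^2$. For small fixed $\eta$, a downward crossing of this strip during $[s,s']$, with $s'\le0$, requires

$$\sqrt{2\alpha\tau}\,|\tilde B_{s'}-\tilde B_s|\ge\frac\eta2+\frac c2\int_s^{s'}|r|\,dr .$$

By the Borel–Cantelli lemma, the $\frac13$-Hölder constant of $\tilde B$ on $[-j-1,-j]$ is almost surely $O((1+j)^{1/3})$. Splitting $[s,s']$ at the integers shows that

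$$\sup_{s<s'\le0}\frac{|\tilde B_{s'}-\tilde B_s|}{1+\int_s^{s'}|r|\,dr}<\infty\quad\text{almost surely.}$$

The law of this supremum is fixed, and $\alpha\tau\to0$. So with probability tending to one, $u\ge-\eta$ up to time $t_1$. By (3), $\tau\dot x(t_1)\ge3\gamma/4-o(1)$. Hence $x(t_1)=x_c$ and $t_1\ge c\tau$, and (a) holds.

*Step 2: agents synchronize.* Pass to a subsequence along which the $2$-Lipschitz functions $\xi$ converge locally uniformly, with limit $\bar\xi$. The drift of $u$ then converges locally uniformly to the right side of

$$u'=-\theta u^2-\kappa\bar\xi(s),\qquad\theta=-\tfrac12h''(z_c-x_c)>0.\tag{19}$$

Fix $\underline z\in(z_-(0),-z_c)$. For each $K$ there is $c_K>0$ such that

$$\tau^{2/3}v\le-c_Ku^2+C|\xi|\qquad\text{when }\underline z\le Y\le K.\tag{20}$$

On bounded intervals of $s$, the noise tends to zero uniformly in probability. Subtract it from $u$ and use (20) as a differential inequality. If $Y\le K-1$ at scaled time $s-1$, this bounds $u(s)$ from above by a constant depending only on $K$ and $s$. Since $Y$ has bounded second moments, and by Step 1, $u(s)$ is tight for each $s\le0$.

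The processes $u$ are therefore tight on $(-\infty,0]$, locally uniformly, and every limit is a nonnegative solution of (19). There is at most one such solution. Indeed, a positive difference $r$ of two of them would satisfy $r'\le-\theta r^2$, and would blow up backward in time.

Call this solution $\bar u$, and continue it to its maximal interval $(-\infty,s_*)$. By continuous dependence, $u\to\bar u$ in probability, locally uniformly on that interval.

*Step 3: they leave together.* For $s<s_*$, Step 2 and (3) give $\bar\xi'\ge3\gamma/4$. By (19), this forces $s_*<\infty$, with $\bar u\to-\infty$ as $s\to s_*$. Choose $s_1<s_*$ with $\bar u(s_1)$ sufficiently negative. Then (20) shows that, with probability tending to one, $Y$ reaches $\underline z$ before the time $t_2=t_1+(s_*+1)\tau^{1/3}$.

As long as $x\ge0$, the drift is negative on $[\underline z,-z_c]$. To cross this interval upward within time $C\tau$, the noise $\sqrt{2\alpha}B$ must have an increment of at least $-z_c-\underline z$. This has probability $o(1)$, because $\alpha\tau\to0$. So from time $t_2$ on, $Z\le Y\le-z_c$ with probability $1-o(1)$, until $x$ reaches $0$ or a further time $C\tau$ has elapsed. By (3), $\tau\dot x\le-\gamma+o(1)$ during this period. For large $C$, the threshold therefore reaches $0$ first, which proves (b). ∎

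*Proof of Theorem 3.* Every sequence has a subsequence as in Proposition 16. So its error terms are uniformly small over all admissible $\rho_0$ once $1/\tau$ and $\alpha\tau$ are small. Define

$$\mathcal K_\pm=\Big\{\rho:\ \int z^2d\rho\le\kappa^{-2},\ \ \rho(\{\pm z\ge z_c\})\ge1-\gamma/4\Big\}.$$

For small $\delta$, Proposition 16 and its mirror image show that the first return to $x=0$ maps $\mathcal K_+$ into $\mathcal K_-$, and $\mathcal K_-$ into $\mathcal K_+$. Each excursion takes a time between $c\tau$ and $C\tau$, and reaches the corresponding fold.

Since $\alpha\le\delta^2$ and $\frac1{2\kappa}>z_c$, we have $\tilde\rho\in\mathcal K_-$ for small $\delta$. So the solution in (a) performs infinitely many alternating excursions.

Every excursion after the first begins with mass $1-o(1)$ in one camp. Apply Lemma 6, using both parts of Proposition 16. It gives $\operatorname{Var}(\rho_t)\le\varepsilon/2$ throughout the excursion, except during a total time $o(\tau)$. The variance is always at most $\kappa^{-2}$, so (a) follows.

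The set $\mathcal K_+$ is convex and compact in $W_1$. Solutions depend continuously on their initial data in $W_1$, and the crossings of $x=0$ are transversal. So the second-return map $\mathcal K_+\to\mathcal K_+$ is continuous. Schauder's theorem gives a fixed point, which proves (b). ∎

## D Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* The bounds on $\tau_c$ follow from Theorems 2 and 3. For the spectral gap, test with $\psi_a$ at $a=x_\infty$, and put $\mathcal Z=\mathcal Z_++\mathcal Z_-$. Then

$$\alpha\,\pi_a(\psi_a'^2)=\frac\alpha{M\mathcal Z},\qquad\operatorname{Var}_{\pi_a}(\psi_a)\ge\frac{\mathcal Z_+\mathcal Z_-}{\mathcal Z^2}.$$

So the spectral gap is at most $k_+(a)+k_-(a)$. Lemma 9 and $x_\infty\to0$ complete the proof. ∎

*Proof of Proposition 5.* Put $n=\int h'(z-x)\,d\rho$. Differentiating the threshold equation gives

$$\tau\ddot x=\int h'(z-x)\,(v-\alpha\partial_z\log\rho)\,d\rho-(n+g')\,\dot x .$$

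Since $0<h'\le\frac14$, the integral is at most $\frac12\sqrt{nD}$ in absolute value. Hence

$$\frac\tau2\frac d{dt}\dot x^2\le\tfrac12\sqrt{nD}\,|\dot x|-(n+\beta)\dot x^2\le\frac D{16}-\beta\dot x^2 .$$

By (4), $(\beta-\tau/16)\int_1^t\dot x^2$ is bounded in $t$, and Lemma 7 applies. ∎
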